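# Two-Dimensional LP-Type Problems That Need Unbounded Dimension to Break Ties or to Fit a Hyperstructure

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursively local-global (RLG) functions on hyperstructures, which abstract strategy evaluation in games, reduce to LP-type problems of at most the same dimension. Both frameworks allow ties. For LP-type problems it was known that breaking all ties can force the dimension to double. We show that the new dimension is not bounded by any function of the old one. For every $r$ there is an LP-type problem of dimension 2 all of whose nondegenerate refinements have dimension greater than $r$. Its number of constraints is a tower of $r$ twos.

The same problems separate the two frameworks. One cannot replace their constraints by sets of facets of a hyperstructure of bounded dimension so that an RLG-function preserves all strict inequalities, even if the function has ties and the factors are arbitrarily large. In the other direction, every LP-type problem of dimension $d$ with $n$ constraints has a nondegenerate refinement of dimension $O(d^2\log n)$.

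## Contents

1. Introduction
2. LP-Type Problems and Hyperstructures
3. Leray Complexes
4. Smallest Enclosing Subcubes
5. Ties on Hyperstructures
6. A Tie-Breaking Algorithm
7. Conclusions

## 1 Introduction

We compare two abstract settings for optimization and the role that ties play in each. A *hyperstructure* is a product of $d$ finite sets. A function on it is *recursively local-global*, or *RLG*, if on each subproduct every local maximum is global. An *LP-type problem* [17] assigns a value to every subset of a finite set of constraints, subject to two axioms taken from linear programming. A minimal subset with the same value as a given set is a *basis* of that set, and the largest size of a basis is the *dimension*. In both settings the dimension governs the running time of the algorithms of Kalai [9] and of Matoušek, Sharir, and Welzl [14].

Björklund and Sandberg [2] introduced RLG-functions as a model of parity and simple stochastic games. They explained the success of linear programming algorithms on these functions by a reduction to LP-type problems, taken from [3], which does not increase the dimension. They also gave a reduction to Gärtner's abstract optimization problems [7]. That reduction breaks all ties, and they observed that it loses the dimension. This suggests two questions. Can ties be broken while the dimension stays under control? And can the first reduction be reversed, so that LP-type problems of bounded dimension are hyperstructure problems of bounded dimension in disguise?

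The first question has been studied for LP-type problems. Such a problem is *nondegenerate* if every set has a single basis. Linear programs become nondegenerate after a perturbation, and Matoušek's algorithm for optimization with few violated constraints [12] assumes nondegeneracy. The abstract counterpart of a perturbation is a *refinement*, an LP-type problem on the same constraints that keeps all strict inequalities.

Matoušek and Škovroň [15] showed that a nondegenerate refinement of a $d$-dimensional problem may need dimension $(1+\varepsilon)d$. Matoušek [13] raised the factor to 2 by a topological argument. He also obtained an unbounded increase for a wider class of problems, in which the locality axiom is waived at a special value $-\infty$. To our knowledge, when locality holds at all values, it has remained open whether the new dimension can be bounded by some function of $d$.

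We answer both questions in the negative, already in dimension 2. Say that one problem *simulates* another if each constraint of the latter can be replaced by a set of constraints of the former so that strict inequalities are preserved (Definition 2.5). Refinements are a special case.

**Theorem 1.1** *Let $n_0=1$ and $n_{r+1}=2^{n_r}$. For every $r\ge1$ there is an LP-type problem of dimension 2 with $n_r$ constraints, satisfying locality at all values, such that*

*(a) every nondegenerate LP-type problem that simulates it, and in particular every nondegenerate refinement, has dimension at least $r+1$;*

*(b) if an RLG-function on a $d$-dimensional hyperstructure simulates it, then $2\cdot d!>r$.*

Part (b) does not follow from (a), since RLG-functions may be degenerate themselves. It rests on a structural property of hyperstructures, which limits the topology that their ties can create (Theorem 5.1). We complement Theorem 1.1 by an upper bound.

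**Theorem 1.2** *Every LP-type problem of dimension $d\ge1$ with $n$ constraints has a nondegenerate refinement of dimension at most $\lceil d(d+1)\ln(n+1)\rceil$.*

The proofs draw on several earlier ideas. The use of topology to obstruct refinements is due to Matoušek [13], and our form of the obstruction is essentially Wegner's argument on $d$-collapsibility [18]. The hard problems are obtained by iterating Danzer's construction $2^{\mathcal K}$ for incidence complexes [6]. Januszkiewicz and Świątkowski [8] and Osajda [16] used related iterations to raise homological dimension while keeping a local sparsity condition. What we add to these ideas is that Danzer's step preserves LP-type dimension 2. The proof of Theorem 1.2 combines Littlestone's halving method [11] with the observation, familiar from Clarkson's algorithm [5], that some element of a basis does a $1/d$ share of its work.

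Section 2 defines the two frameworks. Section 3 introduces the topological invariant and bounds it for nondegenerate problems. Section 4 constructs the hard problems and proves Theorem 1.1(a). Section 5 treats hyperstructures and proves Theorem 1.1(b). Section 6 proves Theorem 1.2.

## 2 LP-Type Problems and Hyperstructures

**Definition 2.1 (LP-Type Problem)** *Let $H$ be a finite set and let $w$ map the subsets of $H$ to a linearly ordered set. Say that $h\in H$* violates *$G\subseteq H$ if $w(G\cup\{h\})>w(G)$. The pair $(H,w)$ is an* LP-type problem *if the following hold for all $F\subseteq G\subseteq H$.*

- Monotonicity: *$w(F)\le w(G)$.*
- Locality: *if $w(F)=w(G)$, then every $h$ that violates $G$ violates $F$.* □

A *basis* of $G$ is an inclusion-minimal $B\subseteq G$ with $w(B)=w(G)$. The *dimension* is the largest size of a basis of any set. The problem is *nondegenerate* if every set has exactly one basis. In [13, 15] nondegeneracy means that distinct bases have distinct values, which is a stronger requirement. Our lower bound holds for the weaker notion, and our upper bound achieves the stronger one.

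The *closure* $\operatorname{cl}(G)$ is the set of elements that do not violate $G$. By the two axioms, nested sets of equal value have the same closure. Adding the elements of $\operatorname{cl}(G)$ to $G$ one at a time therefore changes neither the value nor the closure. In particular $w(\operatorname{cl}(G))=w(G)$. Sets of the form $\operatorname{cl}(G)$ are called *closed*, and each equals its own closure.

**Lemma 2.2** *If the closed sets are listed in order of nondecreasing value, then $\operatorname{cl}(G)$ is the first one that contains $G$.*

*Proof.* Suppose that a closed set $C\supseteq G$ comes no later than $\operatorname{cl}(G)$. Then $w(G)\le w(C)\le w(\operatorname{cl}(G))=w(G)$. Hence $C=\operatorname{cl}(C)=\operatorname{cl}(G)$. □

For hyperstructures we use the terminology of [2].

**Definition 2.3 (Hyperstructure, RLG)** *Let $\mathcal P_1,\dots,\mathcal P_d$ be disjoint nonempty finite sets. Their product $\mathcal P$ is a $d$-dimensional* hyperstructure. *Its elements are* vertices, *and two vertices are* neighbors *if they differ in exactly one coordinate. A* substructure *is a product of nonempty subsets of the $\mathcal P_j$. A function $f$ from $\mathcal P$ to a partially ordered set is* RLG *if neighbors have comparable values and, in each substructure, a vertex with no better neighbor is at least as good as every vertex.* □

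Replacing the partial order by a linear extension keeps $f$ RLG and keeps all strict inequalities. We therefore assume from now on that the codomain is linearly ordered.

The elements of $E=\bigcup_j\mathcal P_j$ are identified with the *facets* of $\mathcal P$. For $G\subseteq E$, put $\mathit{struct}(G)=\prod_j(\mathcal P_j\cap G)$. Let $w_f(G)$ be the maximum of $f$ on $\mathit{struct}(G)$, or $-\infty$ if this product is empty. For a vertex $v$ and a facet $e\in\mathcal P_j$, let $v[e]$ be $v$ with its $j$th coordinate replaced by $e$.

**Lemma 2.4** *If $v$ maximizes an RLG-function $f$ on $\mathit{struct}(G)$ and $w_f(G\cup\{e\})>w_f(G)$, then $f(v[e])>f(v)$.*

*Proof.* The vertex $v$ is not a maximum on $\mathit{struct}(G\cup\{e\})$, so it has a better neighbor there. This neighbor lies outside $\mathit{struct}(G)$, so it is $v[e]$. □

Suppose that $F\subseteq G$ and $w_f(F)=w_f(G)>-\infty$. Choosing $v$ in $\mathit{struct}(F)$, we see from the lemma that every violator of $G$ violates $F$. Thus locality, and the facts about closures above, hold for sets of value greater than $-\infty$. Adding the coordinates of one fixed vertex to every set gives an LP-type problem of dimension at most $d$. This is the reduction of [2, 3], adjusted to avoid the value $-\infty$.

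**Definition 2.5 (Simulation)** *Let $(H,w)$ be an LP-type problem, and let $w'$ be a monotone function from the subsets of a finite set $E$ to a linearly ordered set. Then $(E,w')$* simulates *$(H,w)$ if there are sets $E_0\subseteq E$ and $E_h\subseteq E$, for $h\in H$, such that the map $\varphi(G)=E_0\cup\bigcup_{h\in G}E_h$ satisfies*

$$w(F)<w(G)\ \Longrightarrow\ w'(\varphi(F))<w'(\varphi(G))\qquad\text{for all }F,G\subseteq H.$$

*An RLG-function $f$ simulates $(H,w)$ if $(E,w_f)$ does. A* refinement *of $(H,w)$ is an LP-type problem on $H$ that simulates it with $\varphi(G)=G$.* □

There is no restriction on the size of $E$ or of the sets $E_h$.

## 3 Leray Complexes

A *complex* on a finite set $E$ is a family $K$ of subsets of $E$ that contains $\emptyset$ and is closed under taking subsets. For $U\subseteq E$, let $K[U]=K\cap2^U$. We write $\tilde H_i$ for reduced homology with coefficients in $GF(2)$. Recall that a cone has no reduced homology, and that any two complexes give the exact Mayer–Vietoris sequence

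$$\cdots\to\tilde H_i(X\cap Y)\to\tilde H_i(X)\oplus\tilde H_i(Y)\to\tilde H_i(X\cup Y)\to\tilde H_{i-1}(X\cap Y)\to\cdots.$$

**Definition 3.1 (Leray)** *For $\lambda\ge0$, a complex $K$ on $E$ is* $\lambda$-Leray *if $\tilde H_i(K[U])=0$ for all $U\subseteq E$ and all $i\ge\lambda$.* □

The *sublevel complexes* of a monotone set function $w$ are the families $\{G: w(G)<t\}$ with $t>w(\emptyset)$. Without ties, their homology is controlled by the dimension.

**Lemma 3.2** *Every sublevel complex of a nondegenerate LP-type problem of dimension at most $D$, where $D\ge1$, is $(D-1)$-Leray.*

*Proof.* The restriction of the problem to a subset of $H$ satisfies the same hypotheses, so it is enough to treat $U=H$.

A basis $B$ is the basis of $G$ exactly when $B\subseteq G\subseteq\operatorname{cl}(B)$. By nondegeneracy these intervals partition $2^H$. List the bases as $B_1=\emptyset,B_2,\dots,B_m$ in order of nondecreasing value, and let $K_s$ be the union of the first $s$ intervals. A subset of a member of the $s$th interval has either a smaller value, or the same value and hence the same basis. So each $K_s$ is a complex. Every sublevel complex is one of the $K_s$.

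The relative chain complex of $(K_s,K_{s-1})$ is spanned by the $s$th interval. It is the augmented chain complex of the simplex on $\operatorname{cl}(B_s)\setminus B_s$, shifted up by $|B_s|$ degrees. It has no homology unless $\operatorname{cl}(B_s)=B_s$, and then only in degree $|B_s|-1\le D-1$. By the exact sequence of the pair, $\tilde H_i(K_{s-1})\to\tilde H_i(K_s)$ is injective for all $i\ge D-1$. Since $K_m=2^H$ has no homology in these degrees, neither does any $K_s$. □

The next lemma shows that the Leray property survives the substitutions allowed in a simulation.

**Lemma 3.3** *Let $K$ be a $\lambda$-Leray complex on $E$. Let $E_0\in K$, let $E_h\subseteq E$ for $h\in H$, and define $\varphi$ as in Definition 2.5. Then $\{G\subseteq H:\varphi(G)\in K\}$ is $\lambda$-Leray.*

*Proof.* For $\sigma\in K$, let $K/\sigma=\{F\subseteq E: F\cup\sigma\in K\}$. We claim that for every $U\subseteq E$, the map induced by inclusion

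$$\tilde H_i((K/\sigma)[U])\to\tilde H_i(K[U])\quad\text{is injective for }i\ge\lambda-1. \tag{1}$$

In particular $K/\sigma$ is $\lambda$-Leray. Since $K/(\sigma\cup\{a\})=(K/\sigma)/\{a\}$, it suffices to prove (1) for $\sigma=\{a\}$.

If $a\in U$, then $(K/\sigma)[U]$ is a cone. Otherwise $K[U\cup\{a\}]$ is the union of $K[U]$ and a cone with apex $a$, and these two meet in $(K/\sigma)[U]$. As $\tilde H_{i+1}(K[U\cup\{a\}])=0$, the Mayer–Vietoris sequence gives (1).

Now take any $\sigma\subseteq E$ and a new element $h$, and put

$$K^+=K\cup\{F\cup\{h\}: F\subseteq E,\ F\cup\sigma\in K\}.$$

We show that $K^+$ is $\lambda$-Leray. If $\sigma\notin K$, nothing has been added. Otherwise $K^+[U\cup\{h\}]$ is the union of $K[U]$ and a cone, meeting in $(K/\sigma)[U]$. This gives the exact sequence

$$\tilde H_i(K[U])\to\tilde H_i(K^+[U\cup\{h\}])\to\tilde H_{i-1}((K/\sigma)[U])\to\tilde H_{i-1}(K[U]).$$

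For $i\ge\lambda$ the first group vanishes, and the last map is injective by (1). So the second group vanishes.

Finally, regard $H$ as disjoint from $E$. Start from $K/E_0$ and add the elements $h\in H$ one at a time, with $\sigma=E_h$. The result is the $\lambda$-Leray complex

$$\{F\cup G: F\subseteq E,\ G\subseteq H,\ F\cup\varphi(G)\in K\}.$$

Its restriction to $H$ is the complex in the statement. □

**Corollary 3.4** *If $(E,w')$ simulates $(H,w)$ and all sublevel complexes of $w'$ are $\lambda$-Leray, then so are all sublevel complexes of $w$.*

*Proof.* Consider a sublevel complex $\{G:w(G)<t\}$. We may assume that it is not $2^H$. Let $t'$ be the least value of $w'(\varphi(G))$ over all $G$ with $w(G)\ge t$. By Definition 2.5, $w(G)<t$ holds if and only if $w'(\varphi(G))<t'$. In particular $w'(E_0)<t'$. Apply Lemma 3.3 to $\{F:w'(F)<t'\}$. □

To prove Theorem 1.1(a), it remains to find problems of dimension 2 whose sublevel complexes have homology in arbitrarily high degrees.

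## 4 Smallest Enclosing Subcubes

The constraints of our problems are the vertices of a boolean hypercube. The value of a set of vertices is the size of the smallest admissible subcube that encloses it. The coordinates of each hypercube are the vertices of the previous one, and a subcube is admissible if its free coordinates form an admissible set there. We call the admissible sets *cells*.

**Definition 4.1 (Cells)** *Let $V_0$ be a one-element set, with cells $\emptyset$ and $V_0$. Let $V_{r+1}=\{0,1\}^{V_r}$. For $x\in V_{r+1}$ and $F\subseteq V_r$, let $Q(x,F)$ be the set of all $y\in V_{r+1}$ that agree with $x$ outside $F$. The* cells *of $V_{r+1}$ are $\emptyset$ and the sets $Q(x,F)$, where $x\in V_{r+1}$ and $F$ is a cell of $V_r$.* □

Thus $|V_r|=n_r$. A cell of $V_r$ is *proper* if it is neither $\emptyset$ nor $V_r$. The proper cells of $V_2$ are the vertices and edges of a square. Those of $V_3$ are the 16 vertices, the 32 edges, and 16 of the 24 squares of the four-dimensional cube, which together form a torus.

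The set $V_r$ and all its singletons are cells. The intersection of $Q(x,F)$ and $Q(y,F')$ is either empty or of the form $Q(z,F\cap F')$. By induction, intersections of cells are cells. Every $G\subseteq V_r$ therefore lies in a smallest cell, which we denote by $\operatorname{hull}(G)$.

For $G\subseteq V_{r+1}$, let $\operatorname{supp}(G)\subseteq V_r$ be the set of coordinates in which the elements of $G$ do not all agree. For any $x\in G$ we have

$$\operatorname{hull}(G)=Q\bigl(x,\operatorname{hull}(\operatorname{supp}(G))\bigr). \tag{2}$$

**The Dimension.** Of three bits that are not all equal, exactly one differs from the other two. This keeps the dimension from growing with $r$.

**Lemma 4.2** *Every $G\subseteq V_r$ has a subset with at most two elements and the same hull.*

*Proof.* This is clear for $r=0$. Assume it for $V_r$. It suffices to show that among any three vertices $x_1,x_2,x_3\in V_{r+1}$, one lies in the hull of the other two. Such a vertex can be deleted from $G$ without changing the hull, and we repeat until at most two remain.

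Let $S_i\subseteq V_r$ be the set of coordinates in which $x_i$ differs from both other vertices. Then

$$\operatorname{supp}(\{x_1,x_2,x_3\})=S_1\cup S_2\cup S_3,\qquad \operatorname{supp}(\{x_i,x_j\})=S_i\cup S_j\quad(i\ne j).$$

By the induction hypothesis, $S_1\cup S_2\cup S_3$ has a subset with at most two elements and the same hull. This subset lies in $S_i\cup S_j$ for some $i\ne j$. Hence $\operatorname{hull}(S_i\cup S_j)=\operatorname{hull}(S_1\cup S_2\cup S_3)$. By (2), the pair $\{x_i,x_j\}$ has the same hull as the triple. □

Define $w_r(G)=|\operatorname{hull}(G)|$. This function is monotone, and $h$ violates $G$ exactly when $h\notin\operatorname{hull}(G)$. Nested sets of equal value have the same hull, so locality holds. By Lemma 4.2, $(V_r,w_r)$ is an LP-type problem of dimension at most 2. For $r\ge1$ its dimension is exactly 2, since any two distinct vertices form a basis.

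**The Homology.** Consider the sublevel complex

$$X_r=\{G\subseteq V_r: w_r(G)<n_r\}=\{G\subseteq V_r:\operatorname{hull}(G)\ne V_r\}.$$

**Lemma 4.3** *Every maximal chain of cells of $V_r$ has exactly $r$ proper members. If one proper member is deleted, the remaining chain lies in exactly two maximal chains.*

*Proof.* For $r=0$ there are no proper cells. A maximal chain in $V_{r+1}$ begins with $\emptyset$ and a singleton $\{x\}$. The map $F\mapsto Q(x,F)$ is an order isomorphism from the cells of $V_r$ to the cells of $V_{r+1}$ that contain $x$. So the chain has the form

$$\emptyset\subset\{x\}=Q(x,F_0)\subset Q(x,F_1)\subset\dots\subset Q(x,F_{r+1})=V_{r+1},$$

where $\emptyset=F_0\subset F_1\subset\dots\subset F_{r+1}=V_r$ is a maximal chain of cells of $V_r$. It has $r+1$ proper members.

If we delete $Q(x,F_i)$ with $1\le i\le r$, the induction hypothesis gives exactly two ways to fill the gap. If we delete $\{x\}$, the gap is filled by any singleton inside $Q(x,F_1)$. Since $F_1$ is a singleton, there are exactly two of these. □

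**Lemma 4.4** *For $r\ge1$ we have $\tilde H_{r-1}(X_r)\ne0$.*

*Proof.* The *order complex* of a poset is the complex of its chains. We use the following standard fact [4, Corollary 10.12]. If $c$ is an order-preserving map from a finite poset to itself with $c(p)\ge p$ for all $p$, then the order complexes of the poset and of the image of $c$ are homotopy equivalent.

Apply this to the map $\operatorname{hull}$ on the nonempty members of $X_r$. Their order complex is the barycentric subdivision of $X_r$, and the image consists of the proper cells. So $X_r$ is homotopy equivalent to the order complex $\Delta$ of the proper cells.

By Lemma 4.3, all maximal simplices of $\Delta$ have dimension $r-1$, and every simplex of dimension $r-2$ lies in exactly two of them. The sum of all maximal simplices is therefore a nonzero cycle over $GF(2)$. It is not a boundary, since $\Delta$ has no simplices of dimension $r$. □

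*Proof of Theorem 1.1(a).* Suppose that a nondegenerate problem of dimension $D$ simulates $(V_r,w_r)$. Its value function is not constant, so $D\ge1$. By Lemma 3.2 and Corollary 3.4, $X_r$ is $(D-1)$-Leray. Lemma 4.4 then gives $r-1<D-1$, that is, $D\ge r+1$. □

## 5 Ties on Hyperstructures

Ties in an LP-type problem of dimension 2 can thus create homology in any degree. We now show that on a hyperstructure the degree is bounded in terms of $d$ alone. Put

$$\lambda_1=0,\qquad\lambda_d=d(\lambda_{d-1}+1)\quad\text{for }d\ge2.$$

Then $\lambda_d=d!\sum_{k=1}^{d-1}1/k!<2\cdot d!$.

**Theorem 5.1** *If $f$ is an RLG-function on a $d$-dimensional hyperstructure, then every sublevel complex of $w_f$ is $\lambda_d$-Leray.*

We need a theorem of Kalai and Meshulam [10], valid over any field: the union of a $\lambda$-Leray complex and a $\lambda'$-Leray complex on the same set is $(\lambda+\lambda'+1)$-Leray. It follows that

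$$\text{a union of }d\text{ complexes, each }\lambda\text{-Leray, is }(d\lambda+d-1)\text{-Leray.} \tag{3}$$

The proof builds a sublevel complex by adding one closed set at a time. The point is that a closed set meets the sets not contained in it only within $d$ complexes that come from RLG-functions of dimension $d-1$.

*Proof.* We use induction on $d$. For $d=1$, a sublevel complex consists of all subsets of $\{e:f(e)<t\}$, so it is $0$-Leray.

Let $d\ge2$. List the closed sets of value greater than $-\infty$ as $C_1,\dots,C_m$, in order of nondecreasing value. Put

$$K_0=\bigcup_{j=1}^d2^{E\setminus\mathcal P_j},\qquad K_s=K_{s-1}\cup2^{C_s}.$$

The complex $K_0$ consists of the sets of value $-\infty$. Every other set lies in a closed set of the same value, so every sublevel complex is one of the $K_s$. By (3), $K_0$ is $(d-1)$-Leray, and hence $\lambda_d$-Leray.

Assume that $K_{s-1}$ is $\lambda_d$-Leray. Write $C=C_s$ and $t=w_f(C)$. All sets of value less than $t$ belong to $K_{s-1}$, and all members of $K_{s-1}$ have value at most $t$. Define

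$$\Theta_j=\{G\subseteq C: w_f(G\cup(C\cap\mathcal P_j))<t\},\qquad\Theta=\Theta_1\cup\dots\cup\Theta_d.$$

By monotonicity, $\Theta\subseteq K_{s-1}[C]$.

*Step 1: $\Theta$ is $(\lambda_d-1)$-Leray.* Fix $j$, and define $g$ on $\prod_{i\ne j}(C\cap\mathcal P_i)$ by

$$g(y)=\max_{a\in C\cap\mathcal P_j}f(y,a).$$

Let $y$ be a local maximum of $g$ on a substructure $\mathcal Q$, and let $a$ attain the maximum in $g(y)$. Then $(y,a)$ is a local maximum of $f$ on $\mathcal Q\times(C\cap\mathcal P_j)$. It is therefore a global maximum there, and so $y$ maximizes $g$ on $\mathcal Q$. Thus $g$ is an RLG-function of dimension $d-1$.

We have $\Theta_j=\{G\subseteq C:w_g(G\setminus\mathcal P_j)<t\}$. If $U$ meets $C\cap\mathcal P_j$, then $\Theta_j[U]$ is a cone. Otherwise it is a restriction of a sublevel complex of $w_g$. By induction $\Theta_j$ is $\lambda_{d-1}$-Leray, and (3) proves the claim.

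*Step 2: if $G\in K_{s-1}$ and $G\not\subseteq C$, then $G\cap C\in\Theta$.* Choose $e\in G\setminus C$, say $e\in\mathcal P_j$, and suppose that $G\cap C\notin\Theta_j$. Then some vertex

$$v\in\mathit{struct}\bigl((G\cap C)\cup(C\cap\mathcal P_j)\bigr)$$

has $f(v)\ge t$. This vertex maximizes $f$ on $\mathit{struct}(C)$. Since $C$ is closed, $e$ violates $C$, and Lemma 2.4 gives $f(v[e])>t$. But all coordinates of $v[e]$ lie in $G$. Hence $w_f(G)>t$, which contradicts $G\in K_{s-1}$.

*Step 3: $K_s$ is $\lambda_d$-Leray.* By Step 2, the family

$$M=\Theta\cup\{G\in K_{s-1}:G\not\subseteq C\}$$

is a complex. It satisfies

$$K_{s-1}=M\cup K_{s-1}[C],\qquad K_s=M\cup2^C,\qquad M\cap K_{s-1}[C]=M\cap2^C=\Theta.$$

Let $U\subseteq E$ and $i\ge\lambda_d$. The first decomposition gives the exact sequence

$$\tilde H_i(\Theta[U])\to\tilde H_i(M[U])\oplus\tilde H_i(K_{s-1}[C\cap U])\to\tilde H_i(K_{s-1}[U]).$$

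Both outer groups vanish, so $\tilde H_i(M[U])=0$. The second decomposition gives

$$\tilde H_i(M[U])\oplus\tilde H_i(2^{C\cap U})\to\tilde H_i(K_s[U])\to\tilde H_{i-1}(\Theta[U]).$$

The left group is now zero, and the right group is zero by Step 1. Hence $\tilde H_i(K_s[U])=0$. □

*Proof of Theorem 1.1(b).* If an RLG-function of dimension $d$ simulates $(V_r,w_r)$, then $X_r$ is $\lambda_d$-Leray by Theorem 5.1 and Corollary 3.4. Lemma 4.4 gives $r\le\lambda_d<2\cdot d!$. □

Step 2 is where the two frameworks differ. On a hyperstructure, a violating facet always replaces the facet in its own coordinate, whichever of the tied maxima we start from. The LP-type axioms do not say which constraint a violator replaces.

## 6 A Tie-Breaking Algorithm

We finish by showing that ties can always be broken at a cost logarithmic in the number of constraints. Let $(H,w)$ have dimension $d\ge1$, and let $|H|=n$. Every closed set is the closure of a basis, so the number $m$ of closed sets satisfies $2\le m\le(n+1)^d$. Fix a list $\mathcal L_0$ of them in order of nondecreasing value, and fix a linear order on $H$.

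**The Algorithm** identifies the closure of a nonempty set $G$ while selecting few elements of $G$. It maintains a sublist $\mathcal L$ of candidates. For $h\in H$, let $\mu(h)$ be the number of current members of $\mathcal L$ that do not contain $h$. The record $\tau$ of the run serves as the tie-breaker.

```
Algorithm 1: Tie-Breaking for LP-Type Problems
RECORD(nonempty set G)
(1)  L ← L0;  τ ← the empty sequence
(2)  while L has more than one member
(3)     sort H as h_1, ..., h_n by nonincreasing μ, using the fixed order for ties
(4)     i ← the least index with h_i ∈ G;  k ← μ(h_i)
(5)     append −i to τ
(6)     discard all but the first dk + 1 members of L
(7)     discard the members of L that do not contain h_i
(8)  return τ
```

**Lemma 6.1** *The set $\operatorname{cl}(G)$ is never discarded, and the loop runs at most $\lceil(d+1)\ln m\rceil$ times.*

*Proof.* Let $B$ be a basis of $G$, so that $\operatorname{cl}(B)=\operatorname{cl}(G)$. By Lemma 2.2, every candidate that precedes $\operatorname{cl}(G)$ misses an element of $B$. By the choice of $i$, each element of $B$ is missed by at most $k$ candidates. So at most $dk$ candidates precede $\operatorname{cl}(G)$, and it survives line (6). It survives line (7) because $h_i\in G$.

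If an iteration changes the length of the list from $\ell$ to $\ell'$, then $\ell'\le\ell-k$ and $\ell'\le dk+1$. Hence

$$(d+1)(\ell'-1)\le d(\ell-k-1)+dk=d(\ell-1).$$

After $s$ iterations we therefore have $\ell-1\le(m-1)e^{-s/(d+1)}$. This is less than 1 once $s\ge(d+1)\ln m$. □

*Proof of Theorem 1.2.* Let $\tau(G)$ be the record of $G$, and let $\tau(\emptyset)$ be the empty sequence. Order records lexicographically, with the empty sequence first. Define $w'(G)=(w(G),\tau(G))$, again ordered lexicographically. This keeps all strict inequalities of $w$.

Let $\emptyset\ne F\subseteq G$. Either the runs on $F$ and $G$ coincide, or the run on $G$ selects a smaller index at the first iteration where they differ. So $\tau(F)\le\tau(G)$, and $w'$ is monotone.

For nonempty $G$, let $S$ be the set of elements $h_i$ selected on line (4). Let $N$ be the set of elements that precede the selected element in some iteration. By induction on the iterations, a set $G'$ has the same record as $G$ if and only if

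$$S\subseteq G'\subseteq H\setminus N.$$

All these sets end with the same single candidate. By Lemma 6.1 they have the same closure, and hence the same value of $w$. So this interval is exactly the family of sets with $w'$-value $w'(G)$. Since $m\ge2$, the empty set is the only set with an empty record.

For any member of such an interval, the violators under $w'$ are exactly the elements of $N$. This proves locality. The only basis with this value is $S$, so distinct bases have distinct values. By Lemma 6.1,

$$|S|\le\lceil(d+1)\ln m\rceil\le\lceil d(d+1)\ln(n+1)\rceil.\qquad\square$$

In particular, the LP-type problem of an RLG-function with $n$ facets has a nondegenerate refinement of dimension $O(d^2\log n)$. Algorithm 1 works with the list of all closed sets, so it proves that the refinement exists but does not give a faster optimization method.

## 7 Conclusions

In abstract LP-type problems, nondegeneracy cannot be assumed at a cost that depends only on the dimension. Already for dimension 2, a nondegenerate refinement may need dimension $1+\log^*n$ for infinitely many $n$, while $O(\log n)$ always suffices. Hyperstructures are more restrictive than their reduction to LP-type problems suggests: in bounded dimension they cannot simulate all problems of dimension 2, in the sense of Definition 2.5.

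Several questions remain. We do not know the true growth rate between $\log^*n$ and $\log n$, or whether the factorial in Theorem 5.1 can be replaced by a linear function. Theorem 5.1 removes the homological obstruction for RLG-functions, but we have not shown that they have nondegenerate refinements of dimension bounded in terms of $d$. Finally, our results are structural. They do not narrow the gap between the subexponential algorithms for RLG-functions [2] and the $d^{\Omega(\log d)}$ lower bound for finding the sink of an acyclic unique sink orientation [1].

## References

[1] J. Baligács, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, December 2026.

[2] H. Björklund and S. Sandberg. Algorithms for combinatorial optimization and games adapted from linear programming. Technical Report 2003-015, Department of Information Technology, Uppsala University, March 2003.

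[3] H. Björklund, S. Sandberg, and S. Vorobyov. On combinatorial structure and algorithms for parity games. Technical Report 2003-002, Department of Information Technology, Uppsala University, January 2003.

[4] A. Björner. Topological methods. In R. Graham, M. Grötschel, and L. Lovász, editors, *Handbook of Combinatorics*, pages 1819–1872. Elsevier, 1995.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[6] L. Danzer. Regular incidence-complexes and dimensionally unbounded sequences of such, I. *Annals of Discrete Mathematics*, 20:115–127, 1984.

[7] B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM Journal on Computing*, 24:1018–1035, 1995.

[8] T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Commentarii Mathematici Helvetici*, 78:555–583, 2003.

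[9] G. Kalai. A subexponential randomized simplex algorithm. In *24th ACM STOC*, pages 475–482, 1992.

[10] G. Kalai and R. Meshulam. Intersections of Leray complexes and regularity of monomial ideals. *Journal of Combinatorial Theory, Series A*, 113:1586–1592, 2006.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[12] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14:365–384, 1995.

[13] J. Matoušek. Removing degeneracy in LP-type problems revisited. *Discrete & Computational Geometry*, 42:517–526, 2009.

[14] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[15] J. Matoušek and P. Škovroň. Removing degeneracy may require a large dimension increase. *Theory of Computing*, 3:159–177, 2007.

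[16] D. Osajda. A construction of hyperbolic Coxeter groups. *Commentarii Mathematici Helvetici*, 88:353–367, 2013.

[17] M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. In *9th Symposium on Theoretical Aspects of Computer Science (STACS)*, volume 577 of *Lecture Notes in Computer Science*, pages 569–579. Springer-Verlag, 1992.

[18] G. Wegner. $d$-collapsing and nerves of families of convex sets. *Archiv der Mathematik*, 26:317–321, 1975.
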